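# Scale Profiles of Intrinsic Dimensionality Estimates in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimension reported by a kernel correlation integral depends on the bandwidth. We ask which functions of the bandwidth can occur. For the Gaussian kernel and any distribution on $\mathbb R^d$, we prove that the dimension $\nu(h)$ seen at bandwidth $h$ obeys a monotonicity formula: $h^2\nu(2d-\nu)/(d-\nu)$ is non-decreasing in $h$. In high dimension this is the only restriction, since every profile which satisfies it is a limit of profiles of smooth hypersurfaces. Both results extend to Rényi orders $1<q\le2$, where they give a sharp analogue of Costa's entropy power inequality, and the formula fails for every $q>2$. As an application we determine, in every codimension, the exponential order of the largest fraction of pairs which can lie in the scaling range of the estimators of Grassberger and Procaccia and of Hein and Audibert.

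## 1. Introduction

Every estimate of intrinsic dimensionality is made at some scale. Let $X,Y$ be independent samples of a probability measure $P$ on $\mathbb R^d$, and put $T=\|X-Y\|^2$. Grassberger and Procaccia (1983) read the dimension off the correlation integral $C(h)=\Pr(T\le h^2)$. Hein and Audibert (2005) use a U-statistic with expectation $h^{-l}\,\mathbb E\,k(T/h^2)$, and select the exponent $l$ for which it is flattest in $h$. For the Gaussian kernel, used among others by Diks (1996) and Coifman et al. (2008), this expectation has slope zero exactly when $l$ equals

$$\nu(h)=\frac{d\log G(h)}{d\log h},\qquad G(h)=\mathbb E\,e^{-T/h^2}.$$

We call $\nu$ the *profile* of $P$.

The experiments of Hein and Audibert show that the estimate can move in both directions. As the scale decreases, it falls on their oscillating sinusoid and rises slowly on their spheres. For a 12-dimensional example which needs surprisingly few samples, they suggest that curvature and density compensate each other. Their expansion describes both effects as $h\to0$. This leaves a global question: *if curvature and density may be chosen freely, which profiles are possible?*

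We show that, as $h$ decreases, the profile can never rise faster than it does on a high-dimensional round sphere (Theorem 1). As $d\to\infty$ nothing else is forbidden (Theorem 2). This also determines how much a compensation of curvature and density can help. The largest fraction of pairs below which the correlation integral scales like $h^m$ is

$$\Big(1+\frac{m^2}{4d(d-m)}\Big)^{-d/2},$$

up to an error in the exponent which is of lower order whenever $m^2/d\to\infty$ (Theorem 3).

The related work falls into two groups. The first concerns entropies along the heat flow, since $-\log G$ is a Rényi entropy of order two up to an explicit term. Costa (1985) proved that the Shannon entropy power is concave along this flow. Savaré and Toscani (2014) extended this to other orders by changing to a nonlinear diffusion. For the linear flow the literal extension is false (Wu & Yu, 2025). Wu et al. (2023) proved concavity of the square root of the Rényi entropy power on the line for $q\le\frac32+\sqrt2$; for manifolds see Wu and Yu (2026). Our inequality involves the elapsed time, which is what allows it to be sharp in high dimension. Like the proofs of Villani (2000) and Wu et al., ours starts with integration by parts. The additional ingredient is the pointwise inequality of Lemma 2.

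The second group concerns sample sizes. Eckmann and Ruelle (1992) argued that about $10^{m/2}$ points are needed. Their argument assumes a power law up to the diameter, see Binnie et al. (2025), and does not involve $d$. Kim et al. (2019) and Grillet and Souto (2022) give guarantees over classes of manifolds with a lower bound on the reach. Our upper bound on the fraction of usable pairs holds for every single distribution. Finally, Aldous et al. (2025) ask which distance distributions occur in general metric spaces, where there is no ambient dimension.

## 2. Theoretical Background

Let $\gamma_t$ be the density of $N(0,t\,\mathrm{Id})$ and $u_t=P*\gamma_t$. For $q>1$ we define

$$Z(t)=\frac{\int u_t^q}{\int\gamma_t^q},\qquad F_P(t)=\frac{2\log Z(t)}{d(q-1)},\qquad \theta_P(t)=tF_P'(t).$$

For $q=2$ we have $Z(t)=G(2\sqrt t)$, so that

$$\nu(h)=d\,\theta_P(h^2/4).$$

Dilating $P$ by a factor $\rho$ replaces $Z(t)$ by $Z(t/\rho^2)$. The results are expressed through

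$$\Psi(\theta)=\frac{\theta}{1-\theta}+(q-1)\theta,$$

which is an increasing convex bijection from $[0,1]$ to $[0,\infty]$.

In the next two lemmas $P$ has compact support. Then $u_t$ has Gaussian decay and all derivatives of $f=\log u_t$ grow at most polynomially, locally uniformly in $t$. This justifies the differentiations and integrations by parts. We write $\langle\phi\rangle=\int\phi\,u_t^q/\int u_t^q$, take variances and covariances with respect to this average, and use the Frobenius norm for matrices. Put

$$L=\Delta f,\qquad S=\|\nabla f\|^2,\qquad W=L+qS,$$

$$I=-\langle L\rangle,\qquad B=\langle\|\nabla^2f\|^2\rangle,\qquad z=\langle LW\rangle.$$

**Lemma 1** *We have $\langle W\rangle=0$, $I=q\langle S\rangle>0$ and $\theta_P=1-tI/d$. Moreover*

$$\langle W^2\rangle=2B-z,\qquad q\langle\nabla^2f(\nabla f,\nabla f)\rangle=z-B,\tag{1}$$

$$-\frac{dI}{dt}=B+\frac{q-1}{2}\,(z+\operatorname{Var}L).\tag{2}$$

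**Proof:** Since $\operatorname{div}(u_t^q\nabla f)=Wu_t^q$, integration by parts gives

$$\langle\nabla f\cdot\nabla\phi\rangle=-\langle\phi W\rangle,\qquad\langle\Delta\phi\rangle=q\langle\phi W\rangle.\tag{3}$$

The choice $\phi=1$ yields $\langle W\rangle=0$, that is $I=q\langle S\rangle$. Averaging the identity $\frac12\Delta S=\|\nabla^2f\|^2+\nabla f\cdot\nabla L$ yields $q\langle SW\rangle=2(B-z)$. This implies (1), because $W^2=LW+qSW$ and $2\nabla^2f(\nabla f,\nabla f)=\nabla f\cdot\nabla S$.

The heat equation reads $q\,\partial_tf=\frac12\big((q-1)L+W\big)$. Hence $\frac{d}{dt}\log\int u_t^q=-\frac{q-1}2I$, which gives the formula for $\theta_P$. Finally

$$-\frac{dI}{dt}=\langle\Delta\partial_tf\rangle+q\operatorname{Cov}(L,\partial_tf)=\frac{(q-1)z+2B-z}{2}+\frac{(q-1)\operatorname{Var}L+z}{2}.\qquad\square$$

For $q=1$ the last term of (2) disappears, and $B\ge I^2/d$ is Costa's inequality. For $q>1$ we need a lower bound on $z$. It comes from the standard fact that the higher derivatives of $f$ are cumulants.

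**Lemma 2** *Let $t=1$ and $A=\mathrm{Id}+\nabla^2f$. Then $A$ is positive semidefinite, and for all $\beta\in\mathbb R$*

$$q(1+\beta)^2z\ge-2\langle\|A\|^2\rangle-q\beta^2(I-B).$$

**Proof:** Fix $y\in\mathbb R^d$. Draw a point from the probability measure proportional to $e^{-\|x-y\|^2/2}P(dx)$ and subtract its mean. Call the result $V$. Since $f(y)+\|y\|^2/2$ is the logarithm of a Laplace transform, its derivatives of order at least two are the cumulants of $V$. Thus

$$A=\mathbb E\,VV^\top,\qquad\nabla L=\mathbb E\,\|V\|^2V,\qquad\Delta L=\mathbb E\big(\|V\|^2-\operatorname{tr}A\big)^2-2\|A\|^2.$$

Consequently, for every vector $v$,

$$\Delta L+2\|A\|^2+2v\cdot\nabla L+v\cdot Av=\mathbb E\big(\|V\|^2-\operatorname{tr}A+v\cdot V\big)^2\ge0.$$

We take $v=-q\beta\nabla f(y)$ and average over $y$. By (1) and (3) the result is

$$qz+2\langle\|A\|^2\rangle+2q\beta z+q\beta^2(I+z-B)\ge0.\qquad\square$$

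**Theorem 1** *Let $P$ be any probability measure on $\mathbb R^d$ and $1<q\le2$. Then $0\le\theta_P<1$, and $t\,\Psi(\theta_P(t))$ is non-decreasing in $t$. In particular*

$$h\mapsto h^2\,\frac{\nu(h)\,\big(2d-\nu(h)\big)}{d-\nu(h)}\quad\text{is non-decreasing.}$$

**Proof:** Suppose first that $P$ has compact support. By dilation it suffices to check the derivative at $t=1$. Write $\theta=\theta_P(1)$ and $\eta=1-\theta$. Then $\eta=I/d>0$ and $\theta=\langle\operatorname{tr}A\rangle/d\ge0$. With $\xi=\langle\|A-\theta\,\mathrm{Id}\|^2\rangle\ge0$ we have

$$\langle\|A\|^2\rangle=d\theta^2+\xi,\qquad B=d\eta^2+\xi,\qquad I-B=d\theta\eta-\xi.$$

For every $\mu$, the inequality $\operatorname{Var}(L+\mu W)\ge0$ and (1) give

$$z+\operatorname{Var}L\ge(1-\mu)^2z-2\mu^2B.\tag{4}$$

We choose

$$D=1+(q-1)\eta^2=q\eta^2+2\theta\eta+\theta^2,\qquad\beta=\frac{2\theta}{q\eta},\qquad\mu=\frac{\theta^2}{D}.$$

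Then $1-\mu=q\eta^2(1+\beta)/D$. Inserting Lemma 2 into (4) we get

$$\begin{aligned}-\frac{D^2}{2}(z+\operatorname{Var}L)&\le q\eta^4(d\theta^2+\xi)+2\theta^2\eta^2(d\theta\eta-\xi)+\theta^4(d\eta^2+\xi)\\&=d\theta^2\eta^2D+\xi\big[(q-1)\eta^4+(\eta^2-\theta^2)^2\big].\end{aligned}$$

The square bracket is at most $D$, and hence at most $D^2$. So (2) gives

$$-\frac{dI}{dt}\ge d\eta^2\Big(1-\frac{(q-1)\theta^2}{D}\Big)+(2-q)\,\xi.$$

As $q\le2$, we may drop the last term. Differentiating $\theta_P=1-tI/d$, we obtain

$$\theta_P'(1)\ge-\eta+\eta^2-\frac{(q-1)\theta^2\eta^2}{D}=-\frac{\theta\eta\,(1+(q-1)\eta)}{D}=-\frac{\Psi(\theta)}{\Psi'(\theta)}.\tag{5}$$

This says that $t\Psi(\theta_P(t))$ has non-negative derivative at $t=1$.

A general $P$ is the limit in total variation of its normalized restrictions to large balls. Along this sequence $u_t$ and its derivatives converge in $L^1\cap L^\infty$. Hence $\int u_t^q$ and $q\int u_t^{q-1}\partial_tu_t$ converge, and so does $\theta_P(t)$. The limit is smaller than one by Fatou's lemma applied to $I=q\langle S\rangle$. □

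The theorem applies to empirical measures. It therefore holds exactly for every data set, provided that the diagonal terms are kept in the kernel sum. To integrate it we define, for $0\le\nu<d$,

$$J(\nu)=\frac d2\log\Big(1+\frac{\nu^2}{4d(d-\nu)}\Big),\qquad J'(\nu)=\frac12\Big(\frac{\nu}{d-\nu}-\frac{\nu}{2d-\nu}\Big).\tag{6}$$

**Corollary 1** *For every $P$ and every $h>0$,*

$$\log G(h)\le-\tfrac12\nu(h)-J(\nu(h)).$$

**Proof:** Let $q=2$ and $\theta=\nu(h)/d$, which we may assume positive. For $s\ge h$, Theorem 1 gives $\nu(s)/d\ge x(s)$, where $s^2\Psi(x(s))=h^2\Psi(\theta)$. Since $G(\infty)=1$,

$$-\log G(h)=\int_h^\infty\nu(s)\frac{ds}{s}\ge\frac d2\int_0^\theta\frac{x\Psi'(x)}{\Psi(x)}\,dx=\frac d2\Big(\theta+\log\frac{(1-\theta/2)^2}{1-\theta}\Big).\qquad\square$$

## 3. The Construction

We now prove the converse of Theorem 1. First we show that round spheres turn the monotonicity formula into an equality as $d\to\infty$. Then we obtain every admissible profile from an upper envelope of spheres, in the way a convex function is obtained from its tangents.

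### 3.1. First Step: One sphere

**Lemma 3** *Let $q>1$ and $a>0$, and let $P_d$ be uniform on the sphere of radius $\sqrt{ad/q}$ in $\mathbb R^d$. Then $F_{P_d}$ converges pointwise to a function $g_a$ with $t\,g_a'(t)=\Psi^{-1}(a/t)$.*

**Proof:** By dilation we may take $a=q$. In polar coordinates with $\|y\|=\rho\sqrt d$,

$$Z(t)=\frac{\int_0^\infty\rho^{d-1}\big(\mathbb E\,e^{-d(\rho^2+1-2\rho c)/2t}\big)^q\,d\rho}{\int_0^\infty\rho^{d-1}e^{-qd\rho^2/2t}\,d\rho},$$

where $c\in(-1,1)$ has density proportional to $(1-c^2)^{(d-3)/2}$. Laplace's method applies to the inner expectation, locally uniformly in $\rho$. It then applies to the outer integral, because the expectation is at most $e^{-d(\rho-1)^2/2t}$. Up to an additive constant independent of $t$, the limit of $\frac1d\log Z(t)$ is

$$\max_{\rho>0,\ |c|<1}\Big[\log\frac{\rho}{\sqrt t}+\frac q2\log(1-c^2)-\frac{q}{2t}(\rho^2+1-2\rho c)\Big].$$

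The maximum is attained at a critical point, where $c/(1-c^2)=\rho/t$ and $\rho(\rho-c)=t/q$. With $\vartheta=c/\rho\in(0,1)$ these equations become

$$1-c^2=t\vartheta,\qquad\rho^2=\frac{t}{q(1-\vartheta)}.$$

They imply $t\Psi(\vartheta)=q$. So the critical point is unique and depends smoothly on $t$. The derivative of the maximum with respect to $\log t$ is

$$-\frac12+\frac q{2t}\big((\rho-c)^2+1-c^2\big)=\frac{q-1}{2}\,\vartheta.\qquad\square$$

### 3.2. Second Step: Mixing spheres

**Theorem 2** *Let $1<q\le2$, and let $\theta:(0,\infty)\to[0,1]$ be right-continuous. The following are equivalent.*

1. *There are probability measures $P_d$ on $\mathbb R^d$ with $\theta_{P_d}(t)\to\theta(t)$ for almost every $t$ as $d\to\infty$.*
2. *The function $a(t)=t\,\Psi(\theta(t))$ is non-decreasing.*

*In this case each $P_d$ can be chosen as a finite mixture of uniform measures on concentric spheres.*

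**Proof:** The first statement implies the second by Theorem 1 and right-continuity.

For the converse, call a function *attainable* if, up to an additive constant, it is the pointwise limit of $F_{P_d}-F_{P_d}(1)$ for mixtures $P_d$ of the stated form. All these functions are 1-Lipschitz in $\log t$, so the convergence is locally uniform. By a diagonal argument, pointwise limits of attainable functions are attainable.

We claim that $\max_{i\le N}(b_i+g_{a_i})$ is attainable for all $b_i\in\mathbb R$ and $a_i>0$. Mix the spheres of Lemma 3 with weights $w_i$ proportional to $\exp\big(d(q-1)b_i/2q\big)$. If $u_{t,i}$ are their smoothed densities, then

$$\sum_iw_i^qu_{t,i}^q\le\Big(\sum_iw_iu_{t,i}\Big)^q\le N^{q-1}\sum_iw_i^qu_{t,i}^q.$$

Integrating, taking logarithms and applying Lemma 3 proves the claim.

Next we show that $F(t)=\int_1^t\theta(s)\,ds/s$ is attainable. By truncating $a$ from above and below and passing to the limit, we may assume $0<a<\infty$. For $\tau>0$ put

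$$F_\tau(t)=F(\tau)+\int_\tau^t\Psi^{-1}\big(a(\tau)/s\big)\frac{ds}s.$$

This is $g_{a(\tau)}$ plus a constant. Since $a$ is non-decreasing, $\Psi^{-1}(a(\tau)/s)$ is at most $\theta(s)$ for $s>\tau$ and at least $\theta(s)$ for $s<\tau$. Hence $F_\tau\le F$, with equality at $\tau$. By the Lipschitz bound, $F$ is the supremum of the $F_\tau$ with rational $\tau$. It is thus a limit of finite maxima, and is attainable.

It remains to pass to derivatives. By (5) and the convexity of $\Psi$ we have $t\theta_{P_d}'\ge-\theta_{P_d}\ge-1$. So the functions $v\mapsto F_{P_d}(e^v)-F_{P_d}(1)+v^2/2$ are convex. Their derivatives therefore converge wherever the limit is differentiable, in particular at all continuity points of $\theta$. □

For fixed $d$, the function $F_P$ depends continuously on $P$ in the weak topology. Any $P$ can be approximated by a finitely supported measure, and hence, for $d\ge2$, by a smooth density on a closed curve through these points. So the measures in Theorem 2 can also be taken to live on curves. The sinusoid of Hein and Audibert imitates a strip of a cylinder, and in the same way curves can imitate every admissible profile.

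### 3.3. Orders above two

The order of the correlation integral is the last one for which spheres are extremal.

**Proposition 1** *For every $q>2$ there are $d$ and $P$ such that $t\Psi(\theta_P(t))$ is not non-decreasing.*

**Proof:** Suppose the contrary, and put $\psi=\Psi/\Psi'$. Consider in $\mathbb R^d\times\mathbb R^d$ the product of two spheres from Lemma 3. The function $F_P$ of the product is the average of those of the factors, so it converges to $(g_{a_1}+g_{a_2})/2$. By the last paragraph of the previous proof, the profiles converge to $\theta=(\vartheta_1+\vartheta_2)/2$, where $\vartheta_i=\Psi^{-1}(a_i/t)$. Hence $t\theta'\ge-\psi(\theta)$, while $t\vartheta_i'=-\psi(\vartheta_i)$. As $a_1,a_2$ are arbitrary, $\psi$ is midpoint concave on $(0,1)$. But by the formula in (5),

$$\psi(1-\eta)=\eta+(q-2)\eta^2+O(\eta^3),$$

so $\psi$ is strictly convex near $1$. □

## 4. Sample Sizes

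From now on $q=2$. We show that $e^{J}$ measures how many pairs are needed to see a given dimension.

### 4.1. The Gaussian kernel

**Corollary 2** *Let $U_{n,h}$ be the U-statistic with Gaussian kernel, computed from $n$ independent samples of any $P$. Then*

$$\frac{\operatorname{Var}U_{n,h}}{(\mathbb E\,U_{n,h})^2}\ge\binom n2^{-1}\big(e^{J(\nu(h))}-1\big).$$

**Proof:** Let $w=e^{-T/h^2}/G(h)$. The terms of a U-statistic are non-negatively correlated, so the left side is at least $\binom n2^{-1}(\mathbb Ew^2-1)$. By Jensen's inequality and Corollary 1,

$$\log\mathbb Ew^2\ge\mathbb E\,w\log w=-\tfrac12\nu(h)-\log G(h)\ge J(\nu(h)).\qquad\square$$

### 4.2. Kernels with compact support

Let $k$ be the kernel $k_0=\mathbb 1_{[0,1]}$ of Grassberger and Procaccia, or the kernel $k_1(x)=(1-x)_+$ of Hein and Audibert. Theorem 1 does not carry over literally: on the vertices of a regular simplex the slope for $k_1$ reaches $2d$. Nevertheless it controls the range in which these estimators see a power law.

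For $0<\epsilon\le\frac12$ we call $(0,r]$ a *scaling range* with exponent $m$ and tolerance $\epsilon$ if, for some $c_0>0$,

$$(1-\epsilon)c_0\le h^{-m}\,\mathbb E\,k(T/h^2)\le(1+\epsilon)c_0\qquad\text{for all }0<h\le r.$$

Since $k_1(x)=\int_0^1k_0(x/y)\,dy$, a scaling range for $k_0$ is also one for $k_1$.

**Theorem 3** *Let $1\le m<d$ be integers, $\kappa=d-m$, and $k\in\{k_0,k_1\}$.*

1. *If a probability measure on $\mathbb R^d$ has a scaling range $(0,r]$ with exponent $m$, then*
$$\log C(r)\le-J(m)+6+7m/\sqrt\kappa.$$
2. *For every tolerance $\epsilon$ there is a smoothly embedded $m$-sphere in $\mathbb R^d$, with a smooth positive density, which has a scaling range $(0,r]$ with exponent $m$ and*
$$\log C(r)\ge-J(m)-K_\epsilon\big(1+m/\sqrt\kappa\big).$$
*Here $K_\epsilon$ depends only on $\epsilon$.*

**Proof of the first part:** We may assume $k=k_1$ and $r=1$. Put $\ell=m/2+1$ and $H(s)=\mathbb E(s-T)_+$. Then $\frac12c_0s^\ell\le H(s)\le\frac32c_0s^\ell$ on $(0,1]$, and

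$$G(\lambda^{-1/2})=\lambda^2\int_0^\infty H(s)e^{-\lambda s}\,ds.\tag{7}$$

Write $\nu_\lambda=\nu(\lambda^{-1/2})$. We have $C(1)\le e^\lambda G(\lambda^{-1/2})$, and $J$ is increasing with $J'\le m/2\kappa$ on $[0,m]$. So Corollary 1 gives, for every $\lambda>0$,

$$\log C(1)+J(m)\le\lambda-\frac{\nu_\lambda}2+\frac m{2\kappa}(m-\nu_\lambda)_+.\tag{8}$$

*Case $\kappa\le m$.* By (7), $\lambda^{m/2}G(\lambda^{-1/2})=\int H(s)\lambda^{\ell+1}e^{-\lambda s}ds$. For $\lambda\ge\ell+1$, the integral over $s>1$ is non-increasing in $\lambda$. The integral over $s\le1$ lies between $\frac14c_0\Gamma(\ell+1)$ and $\frac32c_0\Gamma(\ell+1)$, because the median of a Gamma distribution is below its mean. So the whole expression grows by at most a factor $6$ between $\lambda=\ell+1$ and $\lambda=(\ell+1)e^{1/\sqrt\kappa}$.

By the mean value theorem, some $\lambda$ in this interval has $m-\nu_\lambda\le2\sqrt\kappa\log6\le4\sqrt\kappa$. Also $\lambda\le m/2+m/\sqrt\kappa+6$ and $\sqrt\kappa\le m/\sqrt\kappa$. Hence the right side of (8) is at most $6+5m/\sqrt\kappa$.

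*Case $\kappa>m$.* If $\sqrt\kappa\ge m/4$, then $J(m)\le m^2/8\kappa\le2$ and there is nothing to prove. Otherwise let $\lambda=m/2-\sqrt\kappa$, and let $\tau$ have density proportional to $H(s)e^{-\lambda s}$. By (7), $\nu_\lambda/2=\lambda\,\mathbb E\tau-2$. Since $(1-y)_+^\ell e^{\ell y}$ is non-increasing for $y\ge0$, comparison with an exponential distribution gives

$$\mathbb E(1-\tau)_+\le3\,\frac{\int_0^1y(1-y)^\ell e^{\lambda y}dy}{\int_0^1(1-y)^\ell e^{\lambda y}dy}\le\frac3{\ell-\lambda}\le\frac3{\sqrt\kappa}.$$

Thus $\lambda-\nu_\lambda/2\le2+2m/\sqrt\kappa$ and $m-\nu_\lambda\le10\sqrt\kappa$. The right side of (8) is at most $2+7m/\sqrt\kappa$. □

### 4.3. Submanifolds which attain the bound

As in Section 3 we superpose scaled copies of one measure. This time they have to be placed on an $m$-dimensional manifold, with control down to scale zero.

**Lemma 4** *Let $\sigma$ be a probability measure on $\mathbb R^d$ with $\sup_{x,s}s^{-m-1}\sigma(B(x,s))<\infty$, under which $T$ has no atoms. Put $\mathcal E=\mathbb E\,T^{-m/2}$, and suppose that $\mathbb E[T^{-m/2};\,T\le r^2]\le\epsilon\mathcal E/4$. Then there is a smooth positive density on a smoothly embedded $m$-sphere for which $(0,r]$ is a scaling range for $k_0$, with exponent $m$ and tolerance $\epsilon$, and $C(r)\ge\epsilon\,r^m\mathcal E/80$.*

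**Proof:** For a finite measure $\mu$ let

$$\phi_\mu(v)=e^{-mv}\,(\mu\otimes\mu)\{\|x-y\|\le e^v\}.$$

Dilating $\mu$ by $e^{-w}$ and multiplying it by $\sqrt c\,e^{-mw/2}$ turns $\phi_\mu(v)$ into $c\,\phi_\mu(v+w)$. For measures whose supports are more than $r$ apart, these functions add on $v\le\log r$. Call $\mu$ *flat* if it consists of smooth compactly supported densities on finitely many translates of $\mathbb R^m\times\{0\}$.

*Approximation.* We show that $\phi_\sigma$ is a uniform limit of functions $\phi_\mu$ with flat probability measures $\mu$. As $T$ has no atoms, weak convergence gives uniform convergence on every half-line $v\ge v_1$. So only small scales need attention. Truncation and mollification preserve a bound $\phi(v)\le Ke^v$, so we may assume that $\sigma$ has a smooth compactly supported density. Restrict this density to the planes $\mathbb R^m\times\{y\}$ with $y\in\zeta\mathbb Z^\kappa$, and normalize. As $\zeta\to0$ these flat measures converge weakly to $\sigma$, and they satisfy $\phi(v)\le K'(e^v+\zeta)^\kappa$. This proves the claim.

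*Superposition.* Let $T^*$ have the law of $T$ reweighted by $T^{-m/2}/\mathcal E$. Then $\Phi=m\phi_\sigma/\mathcal E$ is the density of the sum of $\frac12\log T^*$ and an independent exponential variable of rate $m$. Hence the function $\Phi$ has total variation at most $2m$, and $\bar\Phi(v)=\int_v^\infty\Phi$ lies in $[1-\epsilon/4,1]$ for $v\le\log r$.

Fix a smooth bump $\omega$ on one $m$-plane, scaled so that $\phi_\omega(-\infty)=1$. With $\delta=\epsilon/8m$ define

$$\Sigma_j(v)=\delta\sum_{i=0}^{j-1}\Phi(v+i\delta)+\phi_\omega(v+j\delta).$$

Comparing the sum with an integral, we find

$$\big|\Sigma_j(v)-\bar\Phi(v)-(\phi_\omega-\bar\Phi)(v+j\delta)\big|\le2m\delta=\epsilon/4.$$

The function $\phi_\omega-\bar\Phi$ is bounded and vanishes at $\pm\infty$. So the average of its translates over $N<j\le2N$ tends to zero uniformly as $N\to\infty$. For large $N$, the average $\Sigma$ of these $\Sigma_j$ therefore satisfies $|\Sigma-1|\le5\epsilon/8$ on $v\le\log r$. It has the form

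$$\Sigma(v)=\sum_{i=0}^{2N-1}c_i\,\phi_\sigma(v+i\delta)+\frac1N\sum_{j=N+1}^{2N}\phi_\omega(v+j\delta),\qquad0\le c_i\le\frac{\epsilon}{8\mathcal E}.$$

Replace $\sigma$ by a sufficiently good flat approximation, and place the corresponding scaled copies far apart. We get a flat measure $\mu$ with $|\phi_\mu-1|\le3\epsilon/4$ on $v\le\log r$. Its mass is at most

$$\sqrt{\frac{\epsilon}{8\mathcal E}}\;\sum_{i\ge0}e^{-\epsilon i/16}+o(1)\qquad(N\to\infty),$$

which is less than $\sqrt{40/(\epsilon\mathcal E)}$ for large $N$.

*Closing up.* The support of $\mu$ lies in finitely many disjoint parallel $m$-discs. Each disc lies in the boundary of a thin smooth convex body of dimension $m+1$. Joining these disjoint boundaries by thin tubes which avoid the discs gives an embedded $m$-sphere $M$. Since $\operatorname{vol}(M\cap B(x,s))\le K''s^m$, adding a small multiple of the volume measure of $M$ changes the mass, and $\phi_\mu$ uniformly, as little as we like. After normalization we have a smooth positive density with the required scaling range, and $C(r)\ge(1-\epsilon)\,r^m\epsilon\mathcal E/40$. □

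**Proof of the second part of Theorem 3:** Let $a=m/2$ and $\Lambda(x)=\log\mathbb E\,T^{-x}$, computed under $\sigma$. The variable $\log T^*$ has mean $-\Lambda'(a)$ and variance $\Lambda''(a)$. By Chebyshev's inequality, Lemma 4 applies with $\log r^2=-\Lambda'(a)-2\sqrt{\Lambda''(a)/\epsilon}$. Then

$$\log(r^m\mathcal E)=-\int_0^ax\Lambda''(x)\,dx-m\sqrt{\Lambda''(a)/\epsilon}.$$

It therefore suffices to find $\sigma$ with

$$\int_0^ax\Lambda''(x)\,dx\le J(m)+\frac{3m}\kappa,\qquad\Lambda''(a)\le\frac{12}\kappa.\tag{9}$$

We use the bounds $1/y\le\psi_1(y)\le1/y+1/y^2$ for the trigamma function, and the following consequence of (6):

$$J(m)=\int_0^ax\Big(\frac1{d/2-x}-\frac1{d-x}\Big)dx.$$

If $\kappa\ge2$, let $\sigma$ be uniform on a sphere of diameter one in $\mathbb R^d$. Then $T$ has the Beta$(b,b)$ distribution with $b=(d-1)/2$, and

$$\Lambda''(x)=\psi_1(b-x)-\psi_1(2b-x)\le\frac1{d/2-x}-\frac1{d-x}+\frac{3}{2(b-x)^2}.$$

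Since $b-a\ge\max(\kappa/4,1/2)$, (9) follows.

If $\kappa=1$, let $\sigma$ be the standard Gaussian. Then $\Lambda''(x)=\psi_1(d/2-x)$ and $d/2-a=1/2$. The integral in (9) is at most $J(m)+3a$, and $\Lambda''(a)\le6$. □

### 4.4. The nearest neighbor scale

A sample of size $N$ has on average $\binom N2C(r)$ pairs in a scaling range. The algorithm of Hein and Audibert needs many such pairs, because its smallest bandwidth is the mean nearest neighbor distance.

**Corollary 3** *Let $N\ge20$, and let $(0,r]$ be a scaling range with exponent $m$. The probability that all five bandwidths which the algorithm uses for $l=m$ lie in $(0,r]$ is at most*

$$2mN\exp\big(-J(m)+6+7m/\sqrt\kappa\big).$$

**Proof:** The largest bandwidth is the smallest one times $\big(\frac Nn\frac{\log n}{\log N}\big)^{1/m}$ with $n=[N/5]\ge3$. This factor is at least $2^{1/m}$. On the event in question the mean nearest neighbor distance is thus at most $2^{-1/m}r$. So a fraction of at least $1-2^{-1/m}\ge1/(2m)$ of the points have a neighbor within distance $r$. The expected fraction is at most $NC(r)$. Markov's inequality and Theorem 3 finish the proof. □

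For hypersurfaces, such as the spheres in their experiments, $e^{J(m)}=m^{m/2}e^{O(m)}$. No choice of shape or density avoids this superexponential growth. Their 12-dimensional manifold spans a space of dimension $d=2m$, and for this ratio $e^{J(m)}=(9/8)^m$. So the compensation which they suggested is possible, and its extent is set by the codimension. This comparison is asymptotic and is not meant to reproduce their tables.

## 5. Discussion

We have characterized the high-dimensional limits of the profiles of the Gaussian kernel estimator by one monotonicity formula. The formula holds in every dimension and needs no assumption on the distribution. It also gives the optimal exponent for the fraction of pairs in a scaling range of the two standard kernels with compact support.

Some questions remain open. For fixed $d$ there are further restrictions on the profile, such as the inequality of Wu et al. (2023) on the line, and we do not know all of them. We also do not know the sharp formula for $q>2$. Finally, the densities in Theorem 3 are very far from uniform, and it would be interesting to know whether uniform densities can attain the same exponent when $d$ is proportional to $m$.
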